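# A Short Proof of the Convergence Rate of Outcome Weighted Learning for Ordinal Treatments

Claude

*Autonomous unpublished manuscript*

**SUMMARY**: Generalized outcome weighted learning (GOWL) estimates an individualized treatment rule when the treatments are ordered. Its main theoretical guarantee, due to Chen, Fu, He, Kosorok and Liu, is a high-probability bound on the excess risk for the Gaussian kernel under a geometric noise condition. In this paper, we give a short and self-contained proof. We keep the penalty inside the supremum of the empirical process, so that after a comparison of random signs the supremum is found by completing a square. No covering numbers, localization, strong convexity argument or concentration inequality beyond Markov's are needed. The bound obtained is the original one with its first term deleted. Fisher consistency and risk consistency follow along the way. Three examples show how the hypotheses of the original statements have to be read.

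**KEYWORDS**: Convergence Rate, Data Duplication, Geometric Noise, Ordinal Treatment, Outcome Weighted Learning

## 1 Introduction

Patients respond differently to the same therapy, and an individualized treatment rule (ITR) uses their covariates to choose among the available options. Zhao et al. (2012) estimated such a rule for two treatments with a weighted support vector machine. Chen et al. (2017) extended the method to rewards of either sign and to $K$ ordered treatments, such as dose levels. Their theory begins with Fisher consistency and culminates in their Theorem 4.6. That theorem bounds the excess risk, with probability at least $1-e^{-\tau}$, by

$$
C\Big(\rho_n+\frac{\tau}{n\lambda}+\lambda^{q/(q+1)}\Big). \tag{1}
$$

Here $\lambda$ is the tuning parameter, $q$ is a geometric noise exponent, and $\rho_n>0$ is a product of powers of $\lambda$ and $n$ involving two auxiliary parameters.

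Several routes to bounds of this type are known. Chen et al. (2017) defer their proofs to a supplement, which we have not consulted. The form of (1) goes back through Zhao et al. (2012) to Steinwart and Scovel (2007), who use covering numbers of Gaussian kernel spaces, variance bounds and local Rademacher averages. Sridharan et al. (2008) obtained an estimation error of order $\tau/(n\lambda)$ from strong convexity and peeling. Nguyen-Cung and Nguyen (2026) reach the same order for general strongly convex Lipschitz losses, through a new concentration inequality in Hilbert space.

The simplest route we know is that of Bach (2024, Proposition 4.6), which Wang (2026, Theorem 3.2) adapted to outcome weighted learning with two treatments. It introduces the minimizer of the penalized population risk and uses strong convexity to localize the problem around that point. It then controls the localized process by McDiarmid's inequality, symmetrization and contraction. The approximation error is quoted from earlier work.

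Our contribution is to remove the population minimizer, the localization and the concentration step. Symmetrization and contraction, applied once to an exponential moment of the penalized process, already give the tail bound, and we prove both in a few lines. Since strong convexity is not used, the same proof covers an unpenalized intercept. We also prove the approximation bound in full. The order $\tau/(n\lambda)$ itself is not new.

The ingredients have earlier sources. Rademacher processes with a negative quadratic term were used by Liang et al. (2015) for the square loss. The contraction principle is due to Ledoux and Talagrand (1991, Theorem 4.12), and Meir and Zhang (2003) gave a version in expectation that carries an arbitrary additive term. Smoothing the Bayes rule with a Gaussian and bounding the intercept both follow Steinwart and Scovel (2007). The hinge loss calculation is a weighted form of a standard one (Zhang, 2004; Bartlett et al., 2006).

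Section 2 defines the estimator and Section 3 states the results. Section 4 gives examples concerning the hypotheses, and Section 5 concludes. The Supplementary Materials at the end contain the complete proofs.

## 2 Generalized Outcome Weighted Learning for Ordinal Treatments

In this section, we write GOWL in terms of signed weights, which avoids separate cases for positive and negative rewards.

### 2.1 Data Duplication and Risks

We observe $n$ independent copies of $(X,A,R)$, with covariates $X\in\mathcal X\subset\mathbb R^p$, treatment $A\in\{1,\dots,K\}$ and bounded reward $R$. The propensities $P(A=a\mid X)$ are bounded away from zero. Write $\mathbb P_n$ for the sample average and $m=K-1$. Let $\operatorname{sign}(t)$ be $1$ for $t>0$ and $-1$ otherwise.

For $k=1,\dots,m$, the $k$th duplicate is $X^{(k)}=(X,e_k)$, $A^{(k)}=\operatorname{sign}(A-k)$, where $e_k$ is the $k$th unit vector of $\mathbb R^m$. A decision function $f$ has components $f_k(x)=f(x^{(k)})$, and it recommends the treatment

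$$
\mathcal D_f(x)=1+\sum_{k=1}^m I\{f_k(x)>0\}.
$$

We allow two choices of denominator: the *treatment weights* $\pi_k=P(A\mid X)$ used by Chen et al. (2017), and the *pooled weights* $\pi_k=P(A^{(k)}\mid X)$. They agree when $K=2$, and all our theorems hold for both. Put

$$
W_k=\frac{RA^{(k)}}{\pi_k},\qquad d_k(x)=E(W_k\mid X=x),\qquad \ell(w,t)=\big[\,|w|-wt\,\big]_+ ,
$$

and fix $M>0$ with $|W_k|\le M$ for all $k$. With $Q(x,a)=E(R\mid X=x,A=a)$, we have

$$
d_k(x)=\begin{cases}\sum_{a>k}Q(x,a)-\sum_{a\le k}Q(x,a)&\text{for treatment weights,}\\[2pt] E(R\mid X=x,A>k)-E(R\mid X=x,A\le k)&\text{for pooled weights.}\end{cases}
$$

The 0-1 risk and the $\phi$-risk of GOWL are

$$
\mathcal R(f)=\sum_{k=1}^m E\Big[\frac{R}{\pi_k}I\{A^{(k)}\ne\operatorname{sign}f_k(X)\}\Big],\qquad
\mathcal R_\phi(f)=\sum_{k=1}^m E\,\ell(W_k,f_k(X)).
$$

Indeed, $\ell(W_k,t)$ equals $|R|/\pi_k$ times $[1-A^{(k)}t]_+$ when $R\ge0$, and $|R|/\pi_k$ times $[1+A^{(k)}t]_+$ when $R<0$. Let $\mathcal R^*$ and $\mathcal R_\phi^*$ be the infima over measurable $f$.

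### 2.2 Decision Function Estimation

Let $\mathcal H$ be a separable reproducing kernel Hilbert space (RKHS) of measurable functions of the duplicated covariates. Suppose that its kernel $\mathcal K$ is at most $\kappa^2$ on the diagonal. The estimator $\hat f=\hat h+\hat b$ minimizes

$$
\hat{\mathcal R}_\phi(h+b)+\lambda\|h\|^2,\qquad\text{where }\ \hat{\mathcal R}_\phi(f)=\mathbb P_n\sum_{k=1}^m\ell(W_k,f_k(X)), \tag{2}
$$

over $h\in\mathcal H$. The intercept $b$ is either fixed at zero or free. The loss is averaged over patients, as in equation (3) of Chen et al. (2017) and in the work their rate builds on. Their equation (10) omits the factor $1/n$.

We always take

$$
|\hat b|\le 1+\kappa\|\hat h\|. \tag{3}
$$

This does not affect the rule or its 0-1 risk. Since $|\hat h|\le\kappa\|\hat h\|$ pointwise, shrinking a larger intercept to this size leaves $\hat f\ge1$ everywhere or $\hat f\le-1$ everywhere. No sign changes and no loss increases.

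Let $G_\sigma(x,x')=\exp(-\sigma^2|x-x'|^2)$, with RKHS $H_\sigma$ on $\mathcal X$ and norm $\|\cdot\|_\sigma$. The Gaussian kernel on the duplicated covariates is

$$
\mathcal K(x^{(k)},x'^{(l)})=e^{-\sigma^2|x^{(k)}-x'^{(l)}|^2}=G_\sigma(x,x')\big\{(1-e^{-2\sigma^2})I(k=l)+e^{-2\sigma^2}\big\}.
$$

We use only the following property of it, valid for $\sigma\ge1$:

$$
\kappa^2\le2,\qquad\text{and}\qquad \mathcal K-\tfrac12G_\sigma(x,x')I(k=l)\ \text{ is positive semidefinite.} \tag{4}
$$

Property (4) also holds for $G_\sigma(x,x')I(k=l)$, which fits a separate function to each duplicate. When $K=2$, it holds for the additive kernel $G_\sigma(x,x')+I(k=l)$ as well.

## 3 Statistical Learning Theory

In this section, Theorems 3.1–3.4 correspond to Theorems 4.2, 4.4, 4.5 and 4.6 of Chen et al. (2017). The last is the main result.

### 3.1 Fisher Consistency

Let $\mathcal D^*(x)$ be a treatment maximizing $Q(x,\cdot)$, and define $f^*$ by $f_k^*=\operatorname{sign}d_k$.

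**Theorem 3.1** *The function $f^*$ minimizes $\mathcal R_\phi$. Suppose that, almost surely and for each $k$, $d_k(X)>0$ if and only if $\mathcal D^*(X)>k$. Then $\mathcal D_{f^*}(X)=\mathcal D^*(X)$ almost surely. Every other minimizer gives the same treatment at almost every $x$ where no $d_k(x)$ vanishes.*

For $K=2$, the hypothesis holds automatically if ties go to treatment 1. For pooled weights, it is the hypothesis of Chen et al. (2017) with "$\ge k$" corrected to "$>k$"; see Section 4.1.

### 3.2 Excess 0-1 Risk and Excess $\phi$-Risk

**Theorem 3.2** *Every measurable $f$ satisfies $0\le\mathcal R(f)-\mathcal R^*\le\mathcal R_\phi(f)-\mathcal R_\phi^*$.*

Theorems 3.1 and 3.2 both come from the linearity of $\ell(w,\cdot)$ on $[-1,1]$.

### 3.3 Consistency and Convergence Rate

**Theorem 3.3 (Oracle Inequality)** *Let $c=1+\kappa^2$. For every fixed $g\in\mathcal H$, $\lambda>0$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$,*

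$$
\mathcal R_\phi(\hat f)\le\mathcal R_\phi(g)+2\lambda\|g\|^2+\lambda+12(cmM)^2\frac{\tau}{n\lambda}.
$$

In particular, fix $\mathcal H$, take $b=0$, and let $\lambda\to0$ and $n\lambda\to\infty$. Since $g$ and $\tau$ are arbitrary, $\mathcal R_\phi(\hat f)\to\inf_{\mathcal H}\mathcal R_\phi$ in probability.

A rate requires a condition near the Bayes decision boundaries. Let

$$
\Delta_k(x)=\operatorname{dist}\big(x,\{x'\in\mathcal X:d_k(x')d_k(x)<0\}\big),
$$

where the distance to the empty set is infinite. The $k$th duplicate has *geometric noise exponent* $q_k$ if

$$
E\big[|d_k(X)|\exp\{-\Delta_k(X)^2/t\}\big]\le C_k\,t^{q_kp/2}\qquad\text{for all }t>0. \tag{5}
$$

This is Definition 2.3 of Steinwart and Scovel (2007) for the $k$th weighted classification problem. It is slightly weaker than theirs, because we do not count the zeros of $d_k$ as part of the opposite class.

Chen et al. (2017) write the first factor as $|2\eta-1|$, where $2\eta-1=2(Q_+-Q_-)/(Q_++Q_-)$ and $Q_\pm=E(R\mid X,A^{(k)}=\pm1)$. For pooled weights, $|d_k|\le\|R\|_\infty|2\eta-1|$, so the condition with that factor implies (5). Section 4.2 shows that the distance cannot be replaced by $|2\eta-1|$, and that the boundary must be that of $d_k$.

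**Theorem 3.4 (Convergence Rate of the Excess Risk)** *Let $\mathcal X$ be compact, and suppose that (5) holds with $q_k\in(0,\infty)$ for $k=1,\dots,m$. Put $q=\min_kq_k$ and $\sigma=\lambda^{-1/\{(q+1)p\}}$. Let $\hat f$ minimize (2), with or without intercept, for the Gaussian kernel or any kernel satisfying (4). Then for all $n\ge1$, $\lambda>0$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$,*

$$
\mathcal R(\hat f)-\mathcal R^*\le C\Big(\frac{\tau}{n\lambda}+\lambda^{q/(q+1)}\Big).
$$

*The constant $C$ depends only on $K$, $M$, $p$, $\mathcal X$ and the constants $q_k,C_k$ in (5).*

Since $\rho_n>0$, this gives (1) for every value of the auxiliary parameters. The choice $\lambda=n^{-(q+1)/(2q+1)}$ yields

$$
\mathcal R(\hat f)-\mathcal R^*=O_p\big(n^{-q/(2q+1)}\big).
$$

The exponent reported by Chen et al. (2017) is $2q/\{(4+\nu)q+2+(2-\nu)(1+\delta)\}$ with $\nu\in(0,2)$ and $\delta>0$, which is always smaller. As $q\to\infty$, our rate approaches $n^{-1/2}$.

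## 4 Examples

In this section, we show that certain literal readings of the original statements are false, which explains the formulations above. The proofs do not depend on this section. Throughout, $A$ is uniform and independent of $X$, and $R=Q(X,A)$.

### 4.1 The Condition for Fisher Consistency

The printed hypothesis is that $E(R\mid X,A>k)>E(R\mid X,A\le k)$ exactly when $\mathcal D^*(X)\ge k$. Take $K=3$ and rewards that do not depend on $X$.

For $Q=(2,3,4)$, the hypothesis holds with either "$\ge k$" or "$>k$". Treatment weights give $(d_1,d_2)=(5,-1)$ and select treatment 2, although $\mathcal D^*=3$. A hypothesis on these conditional means therefore calls for pooled weights.

For $Q=(0,3,2)$, the hypothesis holds with "$\ge k$". Pooled weights give $(d_1,d_2)=(5/2,1/2)$ and select treatment 3, although $\mathcal D^*=2$. The inequality must therefore be strict.

### 4.2 The Geometric Noise Condition

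The printed noise condition has $|2\eta-1|$ in place of the distance to the boundary. Let $X$ be uniform on $2n$ points of $[0,1]$, and let $y$ assign a sign to each point. Take $K=2$ and $R=I\{A^{(1)}=y(X)\}$. Then $|2\eta-1|=2$, so the printed condition holds for every exponent, with constants free of $n$ and $y$. Also $d_1=y$.

If the signs are drawn independently and uniformly, any estimator errs with probability $1/2$ at each of the at least $n$ unobserved points. For some $y$, the fraction of errors thus has mean at least $1/4$, and so exceeds $1/8$ with probability at least $1/7$. This fraction is the excess risk, which contradicts (1) for $\tau=3$, $\lambda=1/\log n$ and large $n$.

For treatment weights, it is also not enough to measure the distance to $\{2\eta-1=0\}$. Take $K=3$ and $Q(x,\cdot)=(2,2,4+y(x))$. Then $2\eta-1\ge2/9$ for both duplicates, so that boundary is empty. Yet $d_2=y$, and the same lower bound applies.

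### 4.3 The Additive Kernel

For computation, Chen et al. (2017) use the kernel $G_\sigma(x,x')+I(k=l)$, which forces $f_k(x)=g(x)+b_k$. Theorem 3.4 covers it when $K=2$. For $K=3$, it need not even be consistent.

Use treatment weights, with $X$ uniform on $\{0,1\}$, $Q(0,\cdot)=(0,4,0)$ and $Q(1,\cdot)=(5,0,4)$. The hypothesis of Theorem 3.1 holds, and (5) holds for every exponent. Because $f_1-f_2$ is constant,

$$
\begin{aligned}
2\mathcal R_\phi(f)&\ge4\{1-f_1(0)\}+4\{1+f_2(0)\}+4\{1-f_1(1)\}+5\{1+f_1(1)\}+4\{1-f_2(1)\}\\
&=21-3f_1(1).
\end{aligned}
$$

The function with $g_1\equiv1$ and $g_2\equiv-1$ has $2\mathcal R_\phi(g)=18$ and $\|g\|^2\le2$. If $\lambda\to0$ and $n\lambda\to\infty$, Theorem 3.3 therefore gives $\hat f_1(1)>0$ with probability tending to one, for any bandwidths. Since $d_1(1)=-1$, the excess risk is then at least $1/2$. For pooled weights, the same calculation applies to $Q(0,\cdot)=(0,8,0)$ and $Q(1,\cdot)=(5,4,4)$.

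## 5 Conclusion

The convergence rate of GOWL follows from the linearity of the hinge loss on $[-1,1]$, one exponential moment bound, and Gaussian smoothing of the Bayes rule. The moment bound uses only the Lipschitz property of the loss. Without an intercept, Theorem 3.3 therefore also applies to global minimizers for nonconvex Lipschitz losses. We have not considered the faster rates that may hold under an additional margin condition.

## Supplementary Materials

We use one standard fact about kernels (Steinwart and Christmann, 2008, Theorem 4.21).

**(F)** If a kernel equals $\langle\Phi(x),\Phi(x')\rangle$ for a map $\Phi$ into a Hilbert space, then each function $\langle v,\Phi(\cdot)\rangle$ belongs to its RKHS and has norm at most $\|v\|$.

We also use the integral $Ee^{\gamma^2/4}=\sqrt2$ for a standard normal variable $\gamma$.

### S.1 Proof of Theorems 3.1 and 3.2

Since $I\{a\ne s\}=(1-as)/2$ for signs $a$ and $s$, the risk $\mathcal R(f)$ is a constant minus $\frac12\sum_kE[d_k\operatorname{sign}f_k]$. Hence

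$$
\mathcal R(f)-\mathcal R^*=\sum_kE\big[|d_k|\,I\{\operatorname{sign}f_k\ne f_k^*\}\big]. \tag{6}
$$

Let $\bar t$ be the point of $[-1,1]$ nearest to $t$. Then $\ell(w,t)\ge|w|-w\bar t$, with equality when $|t|\le1$. Therefore

$$
\mathcal R_\phi(f)-\mathcal R_\phi(f^*)\ge\sum_kE\big[d_k(f_k^*-\bar f_k)\big]=\sum_kE\big[|d_k|\,|f_k^*-\bar f_k|\big], \tag{7}
$$

with equality when $|f|\le1$. Thus $f^*$ minimizes $\mathcal R_\phi$. A wrong sign forces $|f_k^*-\bar f_k|\ge1$, so (6) and (7) prove Theorem 3.2.

By (7), every minimizer has $\bar f_k=f_k^*$ almost everywhere on $\{d_k\ne0\}$. Under the hypothesis of Theorem 3.1, $\mathcal D_{f^*}=1+\sum_kI\{\mathcal D^*>k\}=\mathcal D^*$. ∎

### S.2 Proof of Theorem 3.3

**Lemma S.1** *Let $Z_1,\dots,Z_n$ be independent copies of $Z$, and let $\Phi$ map into a separable Hilbert space $V$, with $\|\Phi\|\le L$. Let $\psi_v$, $v\in V$, be measurable functions with $\psi_0=0$ and $|\psi_v(z)-\psi_{v'}(z)|\le|\langle v-v',\Phi(z)\rangle|$. For $\mu>0$, put*

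$$
S=\sup_{v\in V}\big\{E\psi_v(Z)-\mathbb P_n\psi_v-\mu\|v\|^2\big\},\qquad\theta=\frac{n\mu}{4L^2}.
$$

*Then $Ee^{\theta S}\le\sqrt2$.*

*Proof.* All suprema below are bounded because of the quadratic term. They are measurable by continuity in $v$ and separability.

*Symmetrization.* Let $Z_i'$ be an independent copy of the sample, and let $\varepsilon_i$ be independent uniform signs. Apply Jensen's inequality over the $Z_i'$, and exchange $Z_i$ with $Z_i'$ when $\varepsilon_i=-1$. This gives the first inequality in

$$
\begin{aligned}
Ee^{\theta S}&\le E\exp\Big(\theta\sup_v\Big\{\frac1n\sum_i\varepsilon_i\big(\psi_v(Z_i')-\psi_v(Z_i)\big)-\mu\|v\|^2\Big\}\Big)\\
&\le E\exp\Big(\theta\sup_v\Big\{\frac2n\sum_i\varepsilon_i\psi_v(Z_i)-\mu\|v\|^2\Big\}\Big).
\end{aligned}\tag{8}
$$

For the second, the upper supremum is at most the average of two variables distributed as the lower one, and the exponential is convex.

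*Contraction.* Fix the sample. In the last line of (8), replace $\psi_v(Z_i)$ by $\langle v,\Phi(Z_i)\rangle$, one index at a time. We claim that no replacement decreases the expectation.

Given the other signs, the exponent is $\sup_v\{u(v)+\varepsilon_i\alpha(v)\}$ before the $i$th replacement and $\sup_v\{u(v)+\varepsilon_i\beta(v)\}$ after it. Here $u$ collects the other terms, $|\alpha|\le|\beta|$, and $|\alpha(v)-\alpha(v')|\le|\beta(v)-\beta(v')|$. Let $a_1\ge a_2$ be the two values of the exponent before the replacement, and $a_1'\ge a_2'$ the two values after it. Then

$$
a_1=\sup_v\{u(v)+|\alpha(v)|\},\qquad a_1+a_2=\sup_{v,v'}\{u(v)+u(v')+|\alpha(v)-\alpha(v')|\},
$$

and likewise for $a_1',a_2'$ with $\beta$. Hence $r=a_1'-a_1\ge0$ and $a_2'\ge a_2-r$. The claim follows from

$$
e^{a_1'}+e^{a_2'}\ge e^{a_1}(1+r)+e^{a_2}(1-r)\ge e^{a_1}+e^{a_2}.
$$

*Completing the square.* Put $U=\sum_i\varepsilon_i\Phi(Z_i)$. After all the replacements, the exponent is

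$$
\theta\sup_v\Big\{\frac2n\langle v,U\rangle-\mu\|v\|^2\Big\}=\frac{\theta\|U\|^2}{n^2\mu}=\frac{\|U\|^2}{4nL^2}.
$$

Expand $\|U\|^{2j}$ as a polynomial in the signs. Each inner product is at most $L^2$ in absolute value. Each mixed moment of the signs is $0$ or $1$, and is at most the same moment of independent standard normal variables $\gamma_i$. Thus

$$
E\|U\|^{2j}\le L^{2j}E\Big(\sum_i\gamma_i\Big)^{2j}=(nL^2)^jE\gamma^{2j}.
$$

Summing the exponential series gives $Ee^{\theta S}\le Ee^{\gamma^2/4}=\sqrt2$. ∎

To prove the theorem, take $V=\mathcal H\oplus\mathbb R$ and $\mu=\lambda/(2cm)$. For each $k$ and $v=(h,b)$, put

$$
\psi_v=\ell\big(W_k,\,g_k(X)+h_k(X)+b\big)-\ell\big(W_k,\,g_k(X)\big).
$$

Since $\ell(W_k,\cdot)$ is $M$-Lipschitz, Lemma S.1 applies with $\Phi=M(\mathcal K(X^{(k)},\cdot),1)$ and $L^2=cM^2$. Call the resulting supremum $S_k$. By convexity, $E\exp(\theta\sum_kS_k/m)\le\sqrt2$, whatever the dependence among the duplicates. By Markov's inequality, with probability at least $1-e^{-\tau}$,

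$$
\sum_kS_k\le\frac m\theta\big(\tau+\log\sqrt2\big)\le12(cmM)^2\frac{\tau}{n\lambda}.
$$

Now evaluate every supremum at $v=(\hat h-g,\hat b)$ and add over $k$:

$$
\mathcal R_\phi(\hat f)-\mathcal R_\phi(g)\le\hat{\mathcal R}_\phi(\hat f)-\hat{\mathcal R}_\phi(g)+\frac{\lambda}{2c}\|v\|^2+\sum_kS_k.
$$

By (2), the empirical difference is at most $\lambda\|g\|^2-\lambda\|\hat h\|^2$. By (3),

$$
\|v\|^2\le2\|\hat h\|^2+2\|g\|^2+2+2\kappa^2\|\hat h\|^2\le2c\big(\|\hat h\|^2+\|g\|^2+1\big).
$$

The terms in $\|\hat h\|^2$ cancel, and the theorem follows. ∎

### S.3 Proof of Theorem 3.4

By (6), the excess risk is at most $mM$, which settles the case $\lambda>1$. Assume $\lambda\le1$, so that $\sigma\ge1$. We construct a function $g$ to use in Theorem 3.3.

Let $B$ be the set of points of $\mathbb R^p$ within distance 1 of $\mathcal X$, and let $\mathcal X_k^\pm=\{x\in\mathcal X:\pm d_k(x)>0\}$. For $y\in B$, put $s_k(y)=1$ if $\operatorname{dist}(y,\mathcal X_k^+)<\operatorname{dist}(y,\mathcal X_k^-)$, and $s_k(y)=-1$ otherwise. Put $s_k=0$ outside $B$. With $N$ standard normal in $\mathbb R^p$, define

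$$
g_k(x)=E\,s_k\big(x+N/(2\sigma)\big)\in[-1,1].
$$

*The norm of $g$.* Let $\varphi_x$ be the density of $x+N/(2\sigma)$. In $L_2(\mathbb R^p)$, we have $g_k(x)=\langle s_k,\varphi_x\rangle$ and $\langle\varphi_x,\varphi_{x'}\rangle=(\sigma^2/\pi)^{p/2}G_\sigma(x,x')$. By (F),

$$
\|g_k\|_\sigma^2\le(\sigma^2/\pi)^{p/2}\|s_k\|_{L_2}^2\le\operatorname{vol}(B)\,\sigma^p.
$$

By (4), $\mathcal K$ has a feature map $(\Phi_0/\sqrt2,\Phi_1)$, where $\Phi_0(x^{(k)})\in H_\sigma^m$ has $G_\sigma(x,\cdot)$ in position $k$ and zeros elsewhere. Applying (F) to the vector $(\sqrt2(g_1,\dots,g_m),0)$ shows that $g\in\mathcal H$ and

$$
\|g\|^2\le2m\operatorname{vol}(B)\,\sigma^p. \tag{9}
$$

*The risk of $g$.* Suppose that $d_k(x)\ne0$ and $|y-x|<\min\{1,\Delta_k(x)/2\}$. Then $y\in B$, and by the triangle inequality $y$ is strictly closer to the class of $x$ than to the opposite class. Thus $s_k(y)=f_k^*(x)$. Markov's inequality and $Ee^{|N|^2/4}=2^{p/2}$ now give

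$$
|g_k(x)-f_k^*(x)|\le2P\big(|N|\ge\sigma\min\{2,\Delta_k(x)\}\big)\le2^{1+p/2}\big(e^{-\sigma^2}+e^{-\sigma^2\Delta_k(x)^2/4}\big).
$$

Use the equality case of (7), and then (5) with $t=4/\sigma^2$. Since $\sigma\ge1$ and $q_k\ge q$,

$$
\mathcal R_\phi(g)-\mathcal R_\phi^*\le2^{1+p/2}\sum_k\big\{Me^{-\sigma^2}+C_k(2/\sigma)^{q_kp}\big\}\le C'\sigma^{-qp}, \tag{10}
$$

where $C'$ depends only on $K$, $M$, $p$ and the $q_k,C_k$.

Combine Theorems 3.2 and 3.3 with (9) and (10), noting that $c\le3$. With probability at least $1-e^{-\tau}$,

$$
\mathcal R(\hat f)-\mathcal R^*\le C'\sigma^{-qp}+4m\operatorname{vol}(B)\,\lambda\sigma^p+\lambda+108\,m^2M^2\frac{\tau}{n\lambda}.
$$

The choice of $\sigma$ gives $\sigma^{-qp}=\lambda\sigma^p=\lambda^{q/(q+1)}\ge\lambda$, which completes the proof. ∎
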